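# On the Number of Nash Equilibria in Large Decentralized Parallel Interference Channels with Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we count the Nash equilibria (NE) of the power allocation game with $K$ transmitter-receiver pairs and $S$ parallel channels. All links undergo independent Rayleigh fading, cross links are on average $\kappa$ times as strong as direct links, and power budgets are proportional to $S$. First, we fix $K\ge2$ and let $S\to\infty$. With probability tending to one, the number of NE is exponential in $S$, for every $\kappa>0$ and all positive budgets. We determine the exponent for almost every budget vector, and for every budget vector if $K=2$. We also determine the exponent of the expected number of NE for all budgets. Second, we let $K\to\infty$ in the latter exponent, with equal budgets and a fixed total power $\rho$ per channel. It equals
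$$\tfrac12\Big(1-\tfrac1\kappa-\tfrac1{1+\kappa\rho}\Big)_+^2\ln^2K+o(\ln^2K).$$
Hence, the expected number of NE undergoes a phase transition at $\kappa(\kappa-1)\rho=1$.

**Keywords:** Interference Channel, Nash Equilibrium, Water-Filling, Kac–Rice Formula, Phase Transition.

## I. Introduction

This article studies $K$ links that share $S$ frequency bands. Each transmitter divides its power among the bands so as to maximize its own spectral efficiency. This is the power allocation (PA) game. It always has an NE, and we ask how many it has when the gains are produced by fading.

Rose, Perlaza and Debbah [1] answered this question for $K=S=2$, following an argument of [2]: there are almost surely one or three NE. They estimated the two probabilities by simulation under Rayleigh fading. They also pointed out that the count is open in general, and that multiplicity forces decentralized algorithms to deal with equilibrium selection. For larger games, most of the literature gives sufficient conditions for uniqueness, which bound the ratios of cross gains to direct gains on the individual channels [3]–[5]. These conditions give no count when they fail. Among related models, almost sure uniqueness has been shown for the parallel multiple access channel [6], and the channel selection game has many NE under strong interference [7].

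Equilibria have also been counted in other random systems. McLennan and Berg [8] computed the growth of the expected number of NE of bimatrix games. Fyodorov and Khoruzhenko [9] used the Kac–Rice formula to find a transition in the expected number of zeros of a Gaussian vector field. Ros et al. [10] studied the related Lotka–Volterra equations with Gaussian interactions by the replica method. We borrow the Kac–Rice approach from [9], [10]. Their results do not cover the PA game, whose interactions are not Gaussian and whose channels are coupled by the budgets.

Our contributions, all for the Rayleigh model of Sec. II, are the following.

$(i)$ For fixed $K\ge2$ and $S\to\infty$, a typical game has exponentially many NE, however weak the average interference is.

$(ii)$ We give exact formulas for the exponent of the typical number of NE (for almost all budgets, and all budgets if $K=2$) and of the expected number (for all budgets). For two links with the fading law of [1] and equal budgets, these exponents tend to $\frac14\ln3$ and $\ln\frac32$ at high signal-to-noise ratio (SNR).

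$(iii)$ For equal budgets and fixed total power per channel, we find the leading term of the exponent of the expected number as $K\to\infty$. It has a closed form and a sharp threshold. The value $\kappa=1$ used in [1] is the largest one for which the threshold is not crossed at any SNR.

Sec. II and Sec. III set up the model and the game. Sec. IV proves $(i)$ and $(ii)$, Sec. V proves $(iii)$, and Sec. VI concludes.

## II. System Model

The variables $g^{(s)}_{kj}$, for $k,j\le K$ and $s\le S$, are independent and exponential with mean one. On channel $s$, the power gain from transmitter $j$ to receiver $k$ is $g^{(s)}_{kk}$ if $j=k$, and $\kappa g^{(s)}_{kj}$ otherwise. Here $\kappa>0$ is fixed and the noise has unit power. If the powers on a channel are $p\in\mathbb R_+^K$, then receiver $k$ sees the noise plus interference
$$W_k(p)=1+\kappa\sum_{j\ne k}g_{kj}p_j .$$
The spectral efficiency and the power constraint of link $k$ are
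$$u_k=\sum_{s=1}^S\ln\Big(1+\frac{g^{(s)}_{kk}p^{(s)}_k}{W^{(s)}_k(p^{(s)})}\Big),\qquad \sum_{s=1}^Sp_k^{(s)}\le Sb_k, \tag{1}$$
where $b\in(0,\infty)^K$ does not depend on $S$. We write $\rho=\sum_kb_k$ and $x_+=\max(x,0)$. "With high probability" (w.h.p.) means with probability tending to one.

## III. Normal-Form Game Formulation

The players are the transmitters, and they know the gains. Player $k$ chooses nonnegative powers that satisfy (1), and has utility $u_k$.

**Definition 1 (Nash Equilibrium).** *A power profile is an NE if no player can raise its utility by changing only its own powers. The number of NE is denoted by $N$.*

Best responses are given by water-filling [3]. We therefore freeze the water levels and consider one channel at a time. Let $n_k=1/g_{kk}$, let $B_{kj}=\kappa g_{kj}/g_{kk}$ for $j\neq k$, and let $B_{kk}=0$.

**Definition 2 (Local Equilibrium).** *For water levels $\mu\in(0,\infty)^K$ and the gains $g$ of one channel, the set $\mathcal E(\mu,g)$ of local equilibria consists of the solutions of*
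$$p_k=\Big(\mu_k-\frac{W_k(p)}{g_{kk}}\Big)_+=\big(\mu-n-Bp\big)_{k,+},\qquad k\le K. \tag{2}$$

A profile is an NE if and only if, for some $\mu$,
$$p^{(s)}\in\mathcal E(\mu,g^{(s)})\ \text{ for all }s,\qquad \sum_sp^{(s)}=Sb. \tag{3}$$

The set $\mathcal E(\mu,g)$ is nonempty by Brouwer's theorem, and its elements satisfy $p_k<\mu_k$. Almost surely, every principal submatrix $(I+B)_A$ is invertible. Let $J^A$ be its inverse, padded with zeros. A local equilibrium with support $A$ must equal $J^A(\mu-n)$. If one exists, we call $A$ *feasible*.

Once the supports $A_1,\dots,A_S$ are fixed, the budget equation in (3) is linear in $\mu$, with matrix $\sum_sJ^{A_s}$. Its determinant is a rational function of the gains. This function is nonzero when the cross gains vanish, because every player is active somewhere. Hence, almost surely, an NE is determined by its supports, and $N\le2^{KS}$.

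## IV. The Power Allocation Game with Many Channels

In this section, $K\ge2$ is fixed and $S\to\infty$. For $\lambda\in\mathbb R^K$, define
$$Z(\mu,\lambda)=\sum_{p\in\mathcal E(\mu,g)}e^{\lambda\cdot(p-b)},$$
$$\Phi(b)=\sup_\mu\inf_\lambda\mathbb E\ln Z(\mu,\lambda),\qquad \Psi(b)=\sup_\mu\inf_\lambda\ln\mathbb EZ(\mu,\lambda).$$
These quantities involve a single channel.

**Theorem 3 (Typical Number of NE).** *For every $b$ there is $c>0$ such that $N\ge e^{cS}$ w.h.p. For Lebesgue-almost every $b$, and for every $b$ if $K=2$, we have $S^{-1}\ln N\to\Phi(b)$ in probability.*

**Theorem 4 (Expected Number of NE).** *For every $b$, we have $S^{-1}\ln\mathbb EN\to\Psi(b)$.*

The main difficulty is that the budgets must be met exactly, while a change in the water levels can destroy local equilibria. We deal with this first.

### A. From Local Equilibria to NE

Fix $\mu$. Constants in this subsection may depend on $K$, $\kappa$ and $\mu$.

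**Lemma 5 (Regularity).** *The probability that the family of feasible supports changes within distance $\varepsilon$ of $\mu$ is $O(\varepsilon)$. Moreover, $\mathbb E\sum_{A\text{ feasible}}\|J^A\|<\infty$.*

*Proof.* Put $\omega_k=1+\sum_jB_{kj}/\kappa$. Given $B$, the $g_{kk}$ are independent Gamma variables with shape $K$ and rates $\omega_k$. Thus, the $n_k$ are conditionally independent, with densities at most $C/\omega_k\le C$. Feasibility changes only when $\mu-n$ meets one of at most $K2^K$ hyperplanes determined by $B$. This gives the first claim.

If $A$ is feasible, then $(\mu-n)_A$ lies in the image of $\prod_{k\in A}[0,\mu_k]$ under $(I+B)_A$. Hence,
$$\mathbb P(A\text{ feasible}\mid B)\le C|\det(I+B)_A|\prod_{k\in A}\omega_k^{-1}.$$
Every cofactor of $(I+B)_A$ is $O(\prod_{k\in A}\omega_k)$, so Cramer's rule gives the second claim. ∎

Let $\mathbb Q$ be a law for $g$ whose density with respect to the Rayleigh law lies between two positive constants. Lemma 5 also holds under $\mathbb Q$.

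A *rule* $\nu$ assigns to each $g$ a probability distribution on $\mathcal E(\mu,g)$, with all probabilities bounded below by a positive constant. Draw $g$ from $\mathbb Q$, and then draw $p$, with support $A$, from $\nu$. The *mean*, *slope* and *entropy* of the rule are $\mathbb Ep$, $\mathbb EJ^A$ and $-\mathbb E\ln\nu(p\mid g)$.

Call a channel *$(k,j)$-bistable* if $n_l>\mu_l$ for all $l\notin\{k,j\}$ and
$$u:=\mu_k-n_k>0,\quad v:=\mu_j-n_j>0,\quad B_{kj}>u/v,\quad B_{jk}>v/u. \tag{4}$$
Such a channel has three local equilibria: $ue_k$, $ve_j$, and one with support $\{k,j\}$. On this event, $(u,v)$ has a density that is bounded below on compact subsets of $(0,\mu_k)\times(0,\mu_j)$.

**Lemma 6 (Perturbation).** *Let $z\in\mathbb R^K$ and $x\in\mathbb R$. For small $\varepsilon$, the probabilities of a rule can be changed by $O(\varepsilon)$ so that its mean changes by $\varepsilon z$ and its slope by $\varepsilon xI$.*

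*Proof.* Consider bounded signed transfers of probability among the three local equilibria, on compact sets of bistable channels. The resulting changes of (mean, slope) form a finite-dimensional linear space $\mathcal V$, which is therefore closed.

Concentrating the transfer near one channel shows that $\mathcal V$ contains $(ue_k-ve_j,\ e_ke_k^T-e_je_j^T)$. Varying $u$ gives $(e_k,0)\in\mathcal V$ for every $k$. Consequently, $(0,J^{\{k,j\}}-e_ke_k^T)\in\mathcal V$. As $B_{kj},B_{jk}\to\infty$, we have $J^{\{k,j\}}\to0$. Thus, $(0,e_ke_k^T)\in\mathcal V$ for every $k$, and $(z,xI)\in\mathcal V$. ∎

**Lemma 7 (Exact Equilibria).** *Let the $S$ channels be independent with law $\mathbb Q$. If some rule has mean $b$ and entropy $H$, then for every $\varepsilon>0$ we have $N\ge e^{(H-\varepsilon)S}$ w.h.p.*

*Proof.* By Lemma 6, we may assume that the slope $J$ is invertible, at an arbitrarily small cost in entropy. Draw a local equilibrium independently on every channel, and reserve the last $\lceil S^{3/4}\rceil$ channels. Call the draw *good* if the following hold.

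1. $\|\sum_sp^{(s)}-Sb\|\le S^{2/3}$.
2. $\|S^{-1}\sum_sJ^{A_s}-J\|\le1/(2\|J^{-1}\|)$.
3. Given the gains, the draw on the unreserved channels has probability at most $e^{-(H-\varepsilon/2)S}$.
4. For each ordered pair $(k,j)$ and each square of side $S^{-1/30}$ in $[\frac14\mu_k,\frac34\mu_k]\times[\frac14\mu_j,\frac34\mu_j]$, at least $cS^{41/60}$ reserved channels are $(k,j)$-bistable, have $(u,v)$ in the square, and have drawn support $\{j\}$.

For small $c>0$, the draw is good w.h.p. This follows from Chebyshev's inequality, the law of large numbers with Lemma 5, and Chernoff's bound on a grid of smaller squares. So, w.h.p. over the gains, good draws have conditional probability at least $1/2$. By item 3, they have at least $\frac12e^{(H-\varepsilon/2)S}$ different restrictions to the unreserved channels. It remains to turn each good draw into an NE with the same unreserved supports.

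Let $|d|\le d_0:=\min_k\mu_k/8$. Switch one reserved channel with $(u,v)$ near $(\mu_k/2+d,\mu_j/2)$ from $\{j\}$ to $\{k\}$. Switch another, with $(u,v)$ near $(\mu_k/2,\mu_j/2)$, from $\{k\}$ to $\{j\}$. This move adds $de_k+O(S^{-1/30})$ to $\sum_sp^{(s)}$ and leaves $\sum_sJ^{A_s}$ unchanged.

While some coordinate of the budget error exceeds $d_0$ in absolute value, one move lowers its $\ell_1$ norm by at least $d_0/2$. After that, $O(1)$ further moves reduce the error to $O(S^{-1/30})$. In total, $O(S^{2/3})$ moves are used, so item 4 supplies enough channels.

By item 2, a change of $\mu$ of size $O(S^{-31/30})$ now removes the error exactly. By Lemma 5, with probability $1-O(S^{-1/30})$, no change of this size affects feasibility on any channel. Hence, (3) holds. ∎

### B. Multiplicity of the NE

The proof of Theorems 3 and 4 is divided into three steps.

*Step 1: upper bounds.* At an NE, $\mu_k\ge b_k$, and at least half of the channels carry total power at most $2\rho$. If $\mu_k>R$, then each of these channels satisfies
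$$\Big(1+2\rho\kappa\sum_{j\ne k}g_{kj}\Big)\Big/g_{kk}\ge R-2\rho .$$
For one channel, this event has a probability $\varepsilon_R$ that tends to zero as $R\to\infty$. The expected number of NE with some $\mu_k>R$ is thus at most $2^{KS}K2^S\varepsilon_R^{S/2}$, which tends to zero for large fixed $R$. We may therefore restrict $\mu$ to a compact box.

For each $\mu$ in the box, choose $\lambda$ with $\mathbb E\ln Z(\mu,\lambda)<\Phi(b)+\varepsilon$. For a neighbourhood $U$ of $\mu$, put
$$Z^U=\sum_A\sup\big\{e^{\lambda\cdot(J^A(\mu'-n)-b)}:\mu'\in U,\ A\text{ feasible at }\mu'\big\},$$
where an empty supremum is zero. By Lemma 5 and bounded convergence, $\mathbb E\ln Z^U<\Phi(b)+\varepsilon$ for small $U$.

Every NE satisfies $\prod_se^{\lambda\cdot(p^{(s)}-b)}=1$ and is determined by its supports. Hence, at most $\prod_sZ^U(g^{(s)})$ NE have water levels in $U$. A finite cover and the law of large numbers give $N\le e^{(\Phi(b)+\varepsilon)S}$ w.h.p. Choosing $\lambda$ with $\ln\mathbb EZ<\Psi(b)+\varepsilon$ instead, and taking expectations, gives $\limsup S^{-1}\ln\mathbb EN\le\Psi(b)$.

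*Step 2: lower bound in Theorem 4.* If $\mu_k\le b_k$ for some $k$, then $\inf_\lambda\ln\mathbb EZ=-\infty$. Otherwise, $b$ is interior to $\prod_k[0,\mu_k]$. Local equilibria occur near each corner of this box with positive probability, so $\mathbb EZ$ attains its minimum at some $\lambda$.

Let $\mathbb Q$ have density $Z/\mathbb EZ$, and consider the Gibbs rule
$$\nu(p\mid g)=e^{\lambda\cdot(p-b)}/Z. \tag{5}$$
By stationarity in $\lambda$, it has mean $b$ under $\mathbb Q$, and so its entropy is $H=\mathbb E_{\mathbb Q}\ln Z$. Under $\mathbb Q$, w.h.p., $N\ge e^{(H-\varepsilon)S}$ and $\prod_sZ(g^{(s)})\le e^{(H+\varepsilon)S}$. Therefore,
$$\mathbb EN=\mathbb E_{\mathbb Q}\Big[N\prod_s\frac{\mathbb EZ}{Z(g^{(s)})}\Big]\ge\tfrac12(\mathbb EZ)^Se^{-2\varepsilon S}.$$

*Step 3: lower bound in Theorem 3.* Put $f(\mu,b)=\inf_\lambda\mathbb E\ln Z$ and
$$\mathcal C(\mu)=\Big\{b:\ \lambda\cdot b\le\mathbb E\max_{p\in\mathcal E(\mu,g)}\lambda\cdot p\ \text{ for all }\lambda\Big\}.$$
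The function $f(\mu,\cdot)$ is concave. It takes values in $[0,K\ln2]$ on $\mathcal C(\mu)$ and equals $-\infty$ elsewhere. By Lemma 6, the mean of any rule under the Rayleigh law is interior to $\mathcal C(\mu)$.

If $b$ is interior to $\mathcal C(\mu)$, the infimum is attained, and (5) has mean $b$ and entropy $f(\mu,b)$. Lemma 7 therefore gives the lower exponent
$$\Phi^\circ(b)=\sup\{f(\mu,b):b\in\operatorname{int}\mathcal C(\mu)\}.$$

We first show that $\Phi^\circ(b)>0$. The mean $m(\mu)$ of the uniform rule is continuous, by Lemma 5. On the box $\prod_k[b_k,R]$, we have $m_k<b_k$ when $\mu_k=b_k$. When $\mu_k=R$ and $R$ is large,
$$m_k\ge\mathbb E\Big(R-n_k-R\sum_jB_{kj}\Big)_+>b_k .$$
The Poincaré–Miranda theorem gives a $\mu$ with $m(\mu)=b$. At this $\mu$, the point $\lambda=0$ is a minimizer. Hence, $\Phi^\circ(b)\ge\mathbb E\ln|\mathcal E(\mu,g)|>0$, because bistable channels have positive probability.

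Next, $\Phi^\circ$ is lower semicontinuous and bounded. By Lebesgue's density theorem, it is approximately continuous at almost every $b$. Take such a $b$, any $\mu$ with $b\in\mathcal C(\mu)$, and an open ball $D\subset\mathcal C(\mu)$. By concavity, $\Phi^\circ\ge(1-t)f(\mu,b)$ on $(1-t)b+tD$. As $t\downarrow0$, this set fills a fixed fraction of a ball of radius $O(t)$ around $b$. Thus, $\Phi^\circ(b)\ge f(\mu,b)$, and so $\Phi^\circ(b)=\Phi(b)$.

Finally, let $K=2$. Solving (2) shows that, almost surely, there are three local equilibria under (4) and one otherwise. Their differences are multiples of $(u,-v)$, $(-B_{12},1)$ and $(1,-B_{21})$. Hence, each fixed $\lambda\ne0$ almost surely has a unique maximizer on $\mathcal E(\mu,g)$. If $b$ is a boundary point of $\mathcal C(\mu)$ with outer normal $\lambda$, it follows that $\mathbb E\ln Z(\mu,t\lambda)\to0$ as $t\to\infty$. So boundary points have $f=0$, and $\Phi=\Phi^\circ$ everywhere. ∎

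**Corollary 8 (Two Links at High SNR).** *Let $K=2$, $b_1=b_2$ and $q=\kappa^2/(1+\kappa)^2$. As $\rho\to\infty$, we have $\Phi\to q\ln3$ and $\Psi\to\ln(1+2q)$.*

*Proof.* Only water levels $\mu_k\ge\rho/2$ matter. Uniformly in $r=\mu_1/\mu_2$, the probability of (4) is
$$\frac{\kappa^2}{(\kappa+r)(\kappa+1/r)}+o(1),$$
and the main term is largest at $r=1$. Taking $\lambda=0$ gives both upper bounds. For each lower bound, the intermediate value theorem provides $\mu_1=\mu_2$ at which $\lambda=0$ is stationary, and hence a minimizer. ∎

## V. The Power Allocation Game with Many Transmitters

We now fix $\kappa$ and $\rho$, take $b_k=\rho/K$, and let $K\to\infty$. Write $L=\ln K$.

**Theorem 9 (Phase Transition).** *For all $\kappa,\rho>0$ and equal budgets,*
$$\lim_{K\to\infty}\ \lim_{S\to\infty}\frac{\ln\mathbb EN}{S\ln^2K}=\frac12\Big(1-\frac1\kappa-\frac1{1+\kappa\rho}\Big)_+^2 .$$
*The limit is positive if and only if $\kappa(\kappa-1)\rho>1$.*

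Put $\theta=\kappa\rho/(1+\kappa\rho)$. By Theorem 4, we must show that $\Psi(b)/L^2\to\frac12(\theta-1/\kappa)_+^2$. We first derive an exact formula for one channel, and then estimate it from both sides.

### A. The Expected Number of Local Equilibria

For a power vector $p$ with support $A$, write $P=\sum_kp_k$, $\tau_k=1/\mu_k$ and $t_k=1/(\mu_k-p_k)$. Define
$$\Lambda(t)=t+\sum_j\ln(1+\kappa tp_j),\qquad \pi_k=e^{-\Lambda(\tau_k)},\qquad \eta_{kj}=\frac{\kappa t_kp_j}{1+\kappa t_kp_j}.$$
Let $\Lambda_k$ be $\Lambda$ with the term $j=k$ removed. With $\xi_{kj}$ independent and exponential with mean one, define the $A\times A$ matrix
$$M_{kj}=\kappa(1-\eta_{kj})\xi_{kj}\quad(j\ne k),\qquad M_{kk}=t_k+\sum_{j\ne k}\eta_{kj}\xi_{kj}.$$
Its rows are independent.

**Lemma 10 (Kac–Rice Formula).** *For every measurable $F\ge0$,*
$$\mathbb E\sum_{p\in\mathcal E(\mu,g)}F(p)=\sum_A\int F(p)\,\mathbb E|\det M|\prod_{k\in A}t_ke^{-\Lambda_k(t_k)}\prod_{k\notin A}(1-\pi_k)\,dp, \tag{6}$$
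*where the integral is over $\prod_{k\in A}(0,\mu_k)$.*

*Proof.* Condition on the cross gains. Equation (2) says that $g_{kk}=t_kW_k(p)$ for $k\in A$, and $g_{kk}\le\tau_kW_k(p)$ for $k\notin A$. Apply the area formula to the map $p\mapsto(t_kW_k(p))_{k\in A}$. After $t_k$ is factored out of row $k$, its Jacobian matrix has diagonal entries $t_kW_k$ and other entries $\kappa g_{kj}$.

The density of the active direct gains contributes $\prod_{k\in A}e^{-t_kW_k}$. Now average over the cross gains. We have $\mathbb Ee^{-tW_k}=e^{-\Lambda_k(t)}$, and weighting by $e^{-t_kW_k}$ makes the $g_{kj}$ independent and exponential with means $1-\eta_{kj}$. This gives (6). ∎

### B. The Lower Bound

Put $\alpha=\kappa\theta$. Since $\Psi\ge0$, we may assume $\alpha>1$. Take
$$m=\lfloor\theta^2L^2\rfloor,\qquad \tau_k=\tau=\frac{\ln(K/m)+1}{1+\kappa\rho}\quad\text{for all }k.$$
By symmetry and convexity, the infimum of $\mathbb EZ$ may be taken over vectors $\lambda$ with equal coordinates. Depending on their sign, $Z$ is at least the number of local equilibria with $P>\rho$, or the number with $P<\rho$. We bound both expectations from below.

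Keep in (6) the supports of size $m$, and the vectors with
$$0<\pm(P-\rho)<L^{-2},\qquad \max_kp_k\le L^{-7/4},\qquad \Big|\frac{m\|p\|^2}{2\rho^2}-1\Big|\le L^{-1/2}.$$
A uniform point of a simplex is a normalized vector of independent exponentials, so it satisfies the last two conditions w.h.p. For either sign, the region therefore has volume $(e\rho/m)^me^{o(m)}$.

Uniformly on the region, $t_k=\tau+\tau^2p_k+o(1)$ and $\kappa^2\tau^2\|p\|^2/2\to1$. Taylor expansion gives
$$\Lambda(\tau)=\ln\frac Km+o(1),\qquad \Lambda_k(t_k)=\ln\frac Km+(1+o(1))L\tau p_k+o(1).$$
Also, $L\tau\rho=(1+o(1))m/\alpha$ and $\binom Km=(eK/m)^me^{o(m)}$. With $X=M/L$, each of the two expected counts is at least
$$\exp\big\{m(1-\ln\alpha-1/\alpha+o(1))\big\}\,\inf_p\mathbb E|\det X|. \tag{7}$$

**Lemma 11 (Lower Bound on the Determinant).** *Uniformly on these regions,*
$$\ln\mathbb E|\det X|\ge m\big(\ln\alpha+\tfrac12(\alpha^{-2}-1)-o(1)\big).$$

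*Proof.* For $\varepsilon>0$, put $D_\varepsilon(X)=\det(XX^T+\varepsilon^2I)^{1/2}$. Let $X_0=I+(\kappa/L)\Xi$, where $\Xi=(\xi_{kj})$ is completed with an independent exponential diagonal.

We use the circular law [11], in the form that allows a nonzero mean [12]. It states that, for an $m\times m$ matrix $\Xi$ with i.i.d. entries of a fixed law with variance one, the empirical eigenvalue distribution of $\Xi/\sqrt m$ converges in probability to the uniform law on the unit disc.

By Weyl's inequality between eigenvalues and singular values, $D_\varepsilon(X_0)^2\ge\prod_i(|z_i|^2+\varepsilon^2)$, where the $z_i$ are the eigenvalues of $X_0$. Since $\kappa\sqrt m/L\to\alpha$, w.h.p.
$$\frac1m\ln D_\varepsilon(X_0)\ge\frac1{\pi\alpha^2}\int_{|z|\le\alpha}\ln|1+z|\,d^2z-o(1)=\ln\alpha+\frac{\alpha^{-2}-1}2-o(1). \tag{8}$$

We have $\sum_j\eta_{kj}^2=O(1)$ and $\mathbb EM_{kk}=(1+o(1))L$, so $\mathbb E\|X-X_0\|_F^2=o(m)$. The Hoffman–Wielandt inequality for singular values gives
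$$|\ln D_\varepsilon(X)-\ln D_\varepsilon(X_0)|\le\sqrt m\,\|X-X_0\|_F/\varepsilon .$$
Hence, (8) also holds for $X$.

It remains to remove $\varepsilon$. For a unit vector $v$, row $k$ of $M$ satisfies
$$M_k\cdot v=t_kv_k+\kappa\sum_{j\ne k}(1-\eta_{kj})\xi_{kj}w_j,\qquad w_j=v_j+t_kp_jv_k .$$
Its variance is at least $c\|w\|^2$. If $\|w\|$ is below a small constant, then $|v_k|\ge c$, because $t_k\|p\|=O(1)$. In that case, the mean has absolute value at least $t_k|v_k|-\kappa\sqrt m\|w\|\ge cL$. So $\mathbb E(M_k\cdot v)^2\ge c$ for every unit vector $v$.

An affine function $Y$ of independent exponentials satisfies $\mathbb EY^4\le C(\mathbb EY^2)^2$. By the Minkowski and Hölder inequalities, the projection of a row of $X$ on any fixed $i$-dimensional subspace therefore has expected length at least $c\sqrt{i/m}$.

Let $V_{\mathcal I}$ be the volume spanned by the rows indexed by $\mathcal I$, and let $j=m-|\mathcal I|$. Adding the other rows one at a time gives
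$$\mathbb E|\det X|\ge c^j\sqrt{j!/m^j}\ \mathbb EV_{\mathcal I}.$$
Since $D_\varepsilon^2=\sum_{\mathcal I}\varepsilon^{2(m-|\mathcal I|)}V_{\mathcal I}^2$, we obtain
$$\frac{\mathbb ED_\varepsilon(X)}{\mathbb E|\det X|}\le\sum_j\Big(\frac\varepsilon c\Big)^j\Big(\frac{m^j}{j!}\Big)^{3/2}\le\exp\big\{\tfrac32(\varepsilon/c)^{2/3}m\big\}.$$
Let $K\to\infty$, and then $\varepsilon\to0$. ∎

By Lemma 11, the logarithm of (7) is at least
$$\frac m2\Big(1-\frac1\alpha\Big)^2-o(m)=\frac12\Big(\theta-\frac1\kappa\Big)^2L^2-o(L^2).$$
This is the lower bound in Theorem 9.

### C. The Upper Bound

Fix a small $\delta>0$. The constants in $O(\delta)$ depend only on $\kappa$ and $\rho$, while $C_\delta$ may also depend on $\delta$. Put
$$G(t)=t\Lambda'(t)=t+\sum_j\frac{\kappa tp_j}{1+\kappa tp_j},\qquad G_k=\mathbb EM_{kk}=t_k\Lambda_k'(t_k).$$
Both $G$ and $\Lambda$ are increasing and concave, they vanish at zero, and $t\le G(t)\le\Lambda(t)\le t(1+\kappa P)$.

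**Lemma 12 (Upper Bound on the Determinant).** *For every $\mu$ and $p$,*
$$\mathbb E|\det M|\le CK^{3/2}\sum_{y=1}^\infty e^{-y/2}\prod_{k\in A}h_k(y),\qquad h_k(y)^2=(G_k+C_\delta)^2+(1+\delta)\kappa^2y.$$

*Proof.* Let $\sigma^2=(1+\delta)\kappa^2$. Since $\sum_j\eta_{kj}^2\le G_k$,
$$\operatorname{Var}(M_k\cdot v)\le\sigma^2\|v\|^2+(2G_k/\delta)v_k^2 .$$
The squared determinant is a positive semidefinite quadratic form in each row. Replacing the rows one at a time gives $\mathbb E\det M^2\le\mathbb E\det(D+\sigma Y)^2$. Here, $D=\mathbb EM+\operatorname{diag}(\zeta_k\sqrt{2G_k/\delta})$, and the $\zeta_k$ and the entries of $Y$ are independent standard Gaussians.

Distinct minors of $Y$ are orthogonal, and a minor of order $j$ has second moment $j!$. Expanding in minors gives
$$\mathbb E_Y\det(D+\sigma Y)^2=\int_0^\infty e^{-y}\det(DD^T+\sigma^2yI)\,dy.$$
The last determinant is the squared volume spanned by the rows of $[D,\sigma\sqrt yI]$. These rows have the form $(\kappa\mathbf 1,0)+a_k$, where the $a_k$ are independent and $\mathbb E\|a_k\|^2\le h_k(y)^2$. The common vector appears at most once in each nonzero term of their exterior product. By Hadamard's inequality, the volume has root mean square at most $(1+\kappa K^{3/2})\prod_kh_k(y)$. Split the integral into unit intervals and take square roots. ∎

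Now fix arbitrary water levels $\mu$. It suffices to find $\lambda$ such that, for large $K$ and uniformly in $\mu$,
$$\ln\mathbb EZ(\mu,\lambda)\le\big(\tfrac12(\theta-1/\kappa)_+^2+O(\delta)\big)L^2. \tag{9}$$
The proof has four steps.

*Step 1: choice of $\lambda$.* Put
$$\tau_0=\frac{(1-3\delta)L}{1+\kappa\rho(1+\delta)},\qquad \mathcal U=\{k:\tau_k<\tau_0\}.$$
In Case I, where $|\mathcal U|\le K^{1-\delta}$, we call the players in $\mathcal U$ *penalized*. In Case II, where $|\mathcal U|>K^{1-\delta}$, all players are penalized. Set $\lambda_k=-K^\delta$ for penalized players and $\lambda_k=0$ for the others.

An unpenalized player has $p_k<1/\tau_0<1$. Hence, local equilibria with $P>2K$ contribute at most $2^K\exp(\rho K^\delta-K^{1+\delta})\le1$ to $Z$, and we discard them.

Let $w_k=\exp(-\delta K^\delta p_k/2)$ for penalized players and $w_k=1$ for the others. Then
$$e^{\lambda\cdot(p-b)}\le\Omega\prod_kw_k .$$
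Here, $\Omega=e^{\rho K^\delta}$ if we are in Case II and $P\le(1+\delta)\rho$, and $\Omega=e^\rho$ otherwise. The integral $\int_0^{\mu_k}w_k\,dp_k$ is $O(1/L)$ for every player, and at most $C_\delta K^{-\delta}$ for a penalized one.

*Step 2: decoupling the players.* Define $T$ by $\Lambda(T)=L$, and let $\Gamma=G(T)$. Then $K^{-2}<T\le\Gamma\le L$. Take a geometric grid from $K^{-2}$ to $2L$ with ratio $1+\delta/L$. Partition the power vectors into *cells* according to:

- the values $\lfloor\min(\Lambda,2L)/\delta\rfloor$ and $\lfloor\min(G,2L)/\delta\rfloor$ at all grid points;
- the grid interval containing $T$, and the number of players with $\tau_k\le T$;
- whether $T\ge\tau_0$, and whether $P\le(1+\delta)\rho$.

The first item consists of two monotone sequences of length at most $C_\delta L^2$, with at most $C_\delta L$ possible values. So there are at most $\exp(C_\delta L\ln L)$ cells.

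Within a cell, the set $\{k:\tau_k\le T\}$ is fixed. By concavity, $\Gamma$ varies by at most $2\delta$, and so do $\Lambda(\tau_k)$ and $G(\tau_k)$ for $k$ in this set. Also, $T$ varies by a factor of at most $1+\delta/L$. A bar will denote the value at a fixed representative of the cell.

Insert Lemma 12 into (6), and fix a cell and a value of $y$. An inactive player contributes the factor $1-\pi_k$. An active player contributes $w_kF_k\,dp_k$, where $F_k=t_kh_k(y)e^{-\Lambda_k(t_k)}$.

We have $t_k\le G_k\le\Lambda_k(t_k)$ and $\Lambda_k(t_k)\ge\Lambda(\tau_k)-\ln(1+\kappa)$. Treating the cases $\Lambda_k(t_k)\le L$ and $\Lambda_k(t_k)>L$ separately gives
$$F_k\le C_\delta L(L+\sqrt y)\max(\pi_k,1/K). \tag{10}$$

Below, we bound each player's factor by a function of its own power and of the cell. The sum over $A$ and the integral over $p$ are then bounded by a product over players. By (10), the players with $\tau_k>T$ together contribute at most $\exp(C_\delta(L+\sqrt y))$.

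*Step 3: the main estimate.* For every $\beta\ge0$, the definition of $\Gamma$ gives
$$1=e^{\beta(\Gamma-T)/\kappa}\prod_k\exp\Big(-\frac{\beta Tp_k}{1+\kappa Tp_k}\Big). \tag{11}$$
Multiply the integrand by (11), with
$$\beta=\varphi(\bar\Gamma)+C_1\delta(L+\sqrt y),\qquad \varphi(x)=\sqrt{x^2+\kappa^2y}-x.$$
Here $C_1$ is a large constant that does not depend on $\delta$. We claim that each player with $\tau_k\le T$ now contributes at most one.

On the range $p_k>\delta/\bar T$, its factor in (11) is at most $e^{-\beta\delta/2}$. By (10), this range contributes $o(\bar\pi_k)$, uniformly in $y$.

On the range $p_k\le\delta/\bar T$, we have $t_k\le\tau_k/(1-\delta)$ and $G_k\le G(\tau_k)/(1-\delta)$. Since $G$ is increasing and $\ln(t_k/\tau_k)\ge\tau_kp_k$,
$$\Lambda_k(t_k)\ge\Lambda(\tau_k)+G(\tau_k)\tau_kp_k-O(\delta).$$
Put $x=\bar G(\tau_k)\le L$ and $r=\bar T/\tau_k\ge1$. Integrating the resulting exponential in $p_k$ bounds the contribution of this range by
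$$(1+O(\delta))\,\bar\pi_k\,\frac{x+\varphi(x)+C_\delta}{x+r\beta}. \tag{12}$$

Concavity gives $x\ge\bar\Gamma/r$. From $\varphi(x)=\kappa^2y/(\sqrt{x^2+\kappa^2y}+x)$, it follows that $\varphi(x)\le r\varphi(\bar\Gamma)$. Moreover, $x+\varphi(x)\le L+\kappa\sqrt y$. So, for large $C_1$ and $K$, the quantity (12) is at most $e^{-3\delta}\bar\pi_k$. The inactive term is at most $1-e^{-2\delta}\bar\pi_k$, and the claim follows.

Consequently, apart from the factor $CK^{3/2}$, the chosen cell and $y$ contribute at most
$$\Omega\exp\Big\{-\frac y2+\frac{\varphi(\bar\Gamma)(\bar\Gamma-\bar T)}\kappa+O(\delta)L(L+\sqrt y)\Big\}. \tag{13}$$
Put $d=\varphi(\bar\Gamma)/\kappa\in[0,\sqrt y]$. Then $y=d^2+2d\bar\Gamma/\kappa$, so the first two terms in the exponent satisfy
$$-\frac{d^2}2+d\Big(\big(1-\tfrac1\kappa\big)\bar\Gamma-\bar T\Big)\le\frac12\Big(\big(1-\tfrac1\kappa\big)L-\bar T\Big)_+^2. \tag{14}$$
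Also, the exponent in (13) is at most $-y/4$ once $y\ge CL^2$.

*Step 4: summation.* In Case I with $\bar T\ge\tau_0$, sum (13) over $y$ and use (14). Since $\tau_0=(1-\theta-O(\delta))L$, this gives the bound in (9).

In all other cells, (13) shows that the terms with $y>K^{3\delta/2}$ have sum $O(1)$. For $y\le K^{3\delta/2}$, we do not use (11). Every player with $\tau_k\le T$ is now penalized. By (10), its active term is at most
$$C_\delta L(L+\sqrt y)K^{-\delta}\bar\pi_k=o(\bar\pi_k),$$
so its whole contribution is at most $1-\bar\pi_k/2$. Thus, the cell and $y$ contribute at most
$$\Omega\exp\Big\{-\frac y2+C_\delta(L+\sqrt y)-\frac12\sum_{k:\,\tau_k\le\bar T}\bar\pi_k\Big\}. \tag{15}$$

If $\Omega=e^\rho$, the sum of (15) over $y$ is at most $e^{C_\delta L}$. Otherwise, we are in Case II with $P\le(1+\delta)\rho$. Every $k\in\mathcal U$ then has $\Lambda(\tau_k)\le(1-3\delta)L$, so the sum of the $\bar\pi_k$ in (15) is at least $K^{2\delta}$. This outweighs $\ln\Omega=\rho K^\delta$, and the same bound holds.

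There are only $e^{o(L^2)}$ cells, so (9) follows. Letting $\delta\to0$ completes the proof of Theorem 9. ∎

## VI. Conclusions

We counted the NE of the PA game under independent Rayleigh fading, with budgets proportional to the number of channels. For any fixed number $K\ge2$ of links, exponentially many NE are typical, even when interference is weak on average. The equilibrium selection problem raised in [1] is therefore present in almost all such wideband networks.

For many links with equal budgets and fixed total power per channel, the exponent of the expected number of NE changes from $o(\ln^2K)$ to order $\ln^2K$ when $\kappa(\kappa-1)\rho$ exceeds one. By Markov's inequality, Theorem 9 also bounds the typical number from above. We have not proved a lower bound of order $\ln^2K$ on the typical exponent above the threshold, and we have not treated $K$ and $S$ growing at comparable rates.
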